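# Distributionally Robust Learning at an Unseen Site: The Price of Tailoring to the Target Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust learning (DRoL) averages source regression models with weights computed from unlabeled target covariates. It certifies a reward for every target whose conditional outcome distribution is a mixture of those of the sources. In applications, however, the target is usually just another site, and we ask how much of the certified reward such a site receives. If a site's covariate distribution carries no information about its regression function, the expected shortfall with $L$ sources is $O(1/L)$ in any dimension. Otherwise DRoL can overfit the unlabeled data. For every collection of atomless covariate distributions with bounded density ratios, we determine its worst-case leave-one-site-out shortfall up to constants: it is the cost of a facility location problem in the Hellinger distance. The minimax shortfall over all methods is the cost of the same problem with squared distances. This smaller cost is attained by computing the robust model at a hub and multiplying it by a density ratio. In general no weighted average of the source models attains it. For $k$-parameter covariate shifts, the two rates are $L^{-1/(k+1)}$ and $L^{-2/(k+2)}$. For i.i.d. sites, DRoL is optimal up to logarithms exactly when $k\le 2$.

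## 1. Introduction

A model trained at several hospitals or monitoring stations is often deployed at a new one, where covariates are recorded but outcomes are not. For this problem, Wang, Bühlmann and Guo [14] proposed DRoL. It keeps the target's covariate distribution fixed, lets the conditional outcome distribution range over mixtures of the sources, and maximizes the worst-case explained variance. The solution is a weighted average of the source models. Its distinguishing feature, compared with Group DRO, is that the weights are tailored to the target covariates.

The accompanying guarantee concerns mixtures. Yet the application in [14] uses five air-quality stations as sources and seven other stations as targets, and a new station's regression function need not be near the convex hull of the old ones. A more plausible premise is that the target is a site like any other. This raises the question we study:

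*Does the reward certified by DRoL carry over to a held-out site, and if not, what is the best that any method can do?*

To make this precise, consider a network of $m=L+1\ge2$ sites, indexed by $l\in\{0,\dots,L\}$. At site $l$,

$$
X\sim \mathbf P_l,\qquad \mathbb E[Y\mid X]=f^{(l)}(X),\qquad \sup_x|f^{(l)}(x)|\le M. \tag{1.1}
$$

Each site serves in turn as the target, with the other $L$ as sources. We assume no smoothness of the $f^{(l)}$ and no relation between them. To isolate the role of the number of sites, we treat all covariate distributions and all source models as known until Section 4.3.

### 1.1. Our results and contribution

The answer is governed by a clustering problem that involves only unlabeled data. Let $H_{ij}$ be the Hellinger distance between $\mathbf P_i$ and $\mathbf P_j$. For a nonempty set $\mathcal J$ of sites, called *hubs*, and $\nu\in\{1,2\}$, define

$$
\mathrm{cost}_\nu(\mathcal J)=\frac1m\Big\{|\mathcal J|+\sum_{l=0}^L\min_{j\in\mathcal J}H_{lj}^{\nu}\Big\},
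\qquad \Phi_\nu=\min_{\mathcal J}\mathrm{cost}_\nu(\mathcal J). \tag{1.2}
$$

Thus $\Phi_\nu$ is the per-site value of an uncapacitated facility location problem. Our contributions are the following.

- We show that the worst-case shortfall of DRoL is of order $M^2\Phi_1$ (Theorem 4.1). It need not vanish as $L$ grows, and DRoL can be worse than the null model at every site.
- We show that the minimax shortfall is of order $M^2\Phi_2$ (Theorem 4.2). Both characterizations hold for each individual configuration of covariate distributions satisfying an overlap condition, with no logarithmic gaps. The upper bounds need no overlap.
- We attain the minimax order by *transported DRoL*, which has no tuning parameter and solves one quadratic program. It multiplies the aggregated model by a density ratio. Leaving the linear span of the source models in some such way is necessary (Proposition 2.2).
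- For i.i.d. sites, we find the minimax rate and, up to logarithms, the rate of DRoL (Theorem 4.3).

| Setting | DRoL | Minimax |
|---|---|---|
| Uninformative covariate distributions | $1/L$ | $1/L$ |
| Any network with overlap | $\Phi_1$ | $\Phi_2$ |
| All pairwise distances of order $h$ | $h+1/L$ | $h^2+1/L$ |
| $k$-parameter shift | $L^{-1/(k+1)}$ | $L^{-2/(k+2)}$ |
| $k$-parameter shift, i.i.d. sites | $L^{-\min\{2/(k+2),\,1/k\}}$, up to logarithms | $L^{-2/(k+2)}$ |

*Table 1. Order of the worst-case shortfall at an unseen site, for $M=1$.*

### 1.2. Related works

*Maximin and conditional group DRO.* The reward criterion goes back to the maximin effect [9]. Versions tailored to the target covariates appear in [6, 14], and in [7] for classification. The method of [15] also uses a few target labels. The estimation and inference theory in [6, 7, 14] concerns the robust model of a given list of sources. The error studied here remains even if that model is known exactly.

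*Generalization to new domains.* The closest results concern a single predictor that does not see the target covariates. Mo et al. [11] bound the worst-case regret over a super-population of groups. Dwork, Hu and Shao [5] characterize, up to logarithms, how many random domains a min-max learner needs in order to meet a fixed error threshold. They also bound their complexity measure by a covering number. Blanchard et al. [2] do use the target covariate distribution, but control average risk over a kernel class. Duchi et al. [4] use exchangeability of sites for predictive coverage. In our problem, both the predictor and the level it must reach depend on the target covariates. We know of no earlier minimax theory for it.

*Tools.* Lemma 1 is a variant of leave-one-out bounds for support vector machines [13], and its use with exchangeability follows scenario optimization [3]. Multiplying predictors by density ratios appears in the distribution-weighted combining rule of [8]. The radii and greedy rule in Section 3.2 are adapted from [10, 1]. The upper bound for DRoL in Theorem 4.3 combines Maurey's sampling argument, the perceptron covering argument of [16], and the classical double-sample argument.

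### 1.3. Notations

We write $\langle\cdot,\cdot\rangle_{\mathbf P}$ and $\|\cdot\|_{\mathbf P}$ for the inner product and norm of $L^2(\mathbf P)$, and shorten the subscript $\mathbf P_l$ to $l$. For distributions $\mathbf P,\mathbf A$ with densities $p,a$, we set $H^2(\mathbf P,\mathbf A)=\frac12\int(\sqrt p-\sqrt a)^2\le1$. The simplex of $L$ weights is $\Delta^L$, and $x_+=\max\{x,0\}$. Constants in $\lesssim$ and $\asymp$ may depend on $\kappa$ in Assumption 1 and, where a parametric family is fixed, on that family. They never depend on $L$ or $M$.

## 2. Robust Prediction at an Unseen Site: Definition and First Properties

### 2.1. Certified Reward and Shortfall

If $X\sim\mathbf P$ and $\mathbb E[Y\mid X]=g(X)$, the reward $\mathbb E[Y^2-(Y-f(X))^2]$ of a predictor $f$ equals

$$
\mathbf R(f;\mathbf P,g)=2\langle g,f\rangle_{\mathbf P}-\|f\|_{\mathbf P}^2\;\le\;\|g\|_{\mathbf P}^2. \tag{2.1}
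$$

Write $\mathbf R_l(f)=\mathbf R(f;\mathbf P_l,f^{(l)})$ for the reward actually earned at site $l$.

Let $K$ be the convex hull of all $m$ regression functions, and $K_{-l}$ the hull of $\{f^{(i)}:i\ne l\}$. Let $u_{l,\mathbf P}$ be a point of $K_{-l}$ with the smallest $L^2(\mathbf P)$ norm. Its optimality condition is

$$
\langle g-u_{l,\mathbf P},\,u_{l,\mathbf P}\rangle_{\mathbf P}\ge0\qquad\text{for all }g\in K_{-l}. \tag{2.2}
$$

By Theorem 2.1 of [14], DRoL for target $l$, with its default weight set $\Delta^L$, is $F_l^{\rm DRoL}=u_{l,\mathbf P_l}$. By (2.2), its reward against every $g\in K_{-l}$ is at least the *certified reward*

$$
V_l=\min_{g\in K_{-l}}\|g\|_l^2 .
$$

We also use $V_l^\circ=\min_{g\in K}\|g\|_l^2\le V_l$. This is the reward that DRoL would certify, and deliver at site $l$, if that site were labeled and added to the sources.

A *method* $F$ returns, for each target $l$, a possibly randomized predictor $F_l\in L^2(\mathbf P_l)$. It may use all covariate distributions and the models $\{f^{(i)}\}_{i\ne l}$. Its *shortfall* is measured by

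$$
\mathcal S(F)=\frac1m\sum_{l=0}^L\mathbb E\big(V_l-\mathbf R_l(F_l)\big)_+,\qquad
\mathcal S^\circ(F)=\frac1m\sum_{l=0}^L\mathbb E\big(V^\circ_l-\mathbf R_l(F_l)\big)_+ .
$$

We prove upper bounds for $\mathcal S$ and lower bounds for the smaller quantity $\mathcal S^\circ$, so our conclusions hold for either benchmark.

This formulation covers random sites. If the pairs $(\mathbf P_l,f^{(l)})$ are exchangeable, relabel them uniformly at random. The label of the target is then uniform and independent of the relabeled network. Hence the expected shortfall at the target equals $\mathbb E\,\mathcal S(F)$.

### 2.2. Uninformative Covariate Distributions

The amount by which $u_{l,\mathbf P}$ misses its own certificate against a regression function $g$ is

$$
s_l(\mathbf P,g):=\|u_{l,\mathbf P}\|_{\mathbf P}^2-\mathbf R(u_{l,\mathbf P};\mathbf P,g)=2\langle u_{l,\mathbf P}-g,\,u_{l,\mathbf P}\rangle_{\mathbf P}.
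$$

Under a single covariate distribution, the total of these amounts over the network is bounded.

**Lemma 1.** *For every distribution $\mathbf P$, we have $\sum_{l=0}^L s_l(\mathbf P,f^{(l)})_+\le 8M^2$.*

Conditioning on $\mathbf P_0$ and taking $\mathbf P=\mathbf P_0$ gives a guarantee outside the convex hull.

**Proposition 2.1.** *If $f^{(0)},\dots,f^{(L)}$ are exchangeable given the target distribution $\mathbf P_0$, then*

$$
\mathbb E\big(V_0-\mathbf R_0(F_0^{\rm DRoL})\big)_+\le \frac{8M^2}{L+1}.
$$

### 2.3. Informative Covariate Distributions

The condition of Proposition 2.1 is restrictive. The terrain around a station, for example, affects both its weather and the way weather drives pollution. The next example has sparse linear regressions and sparse log-linear density ratios, which is the high-dimensional model considered in [14].

**Proposition 2.2.** *Fix $h\in(0,1/2]$. Under $\mathbf P_l$, let $X=(X_0,\dots,X_L)\in\{-1,1\}^m$ have independent coordinates, with $\mathbb EX_l=h$ and $\mathbb EX_i=0$ for $i\neq l$. Let $f^{(l)}(x)=\alpha-x_l$.*

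*(a) If $\alpha=h$, then at every site DRoL certifies the reward $h^2+1/L$ and earns $-(h^2+1/L)$.*

*(b) If $\alpha=1$, every method that returns a linear combination of the source models has $\mathcal S^\circ\ge h$, although $\Phi_2\le 1/m+h^2/2$.*

Part (b) applies to any choice of weights. These include weights obtained from a prior constraint, from bias correction, or from the squared-error and regret criteria of [14].

## 3. Algorithms: Transported Distributionally Robust Learning

### 3.1. Transport: Main Idea

Lemma 1 charges $8M^2$ for each covariate distribution at which a robust model is computed. It therefore pays to let nearby targets share one distribution $\mathbf A$. The issue is how to carry $u=u_{l,\mathbf A}$ to a target distribution $\mathbf P\neq\mathbf A$.

Using $u$ unchanged can cost a term of first order in the distance between $\mathbf P$ and $\mathbf A$. However, the unknown $g$ enters (2.1) only through its integral against the signed measure $f\,d\mathbf P$. We therefore keep this measure fixed by taking $f=\omega u$ with $\omega=d\mathbf A/d\mathbf P$. Expanding the squares gives, for bounded $\omega$,

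$$
\|u\|_{\mathbf P}^2-\mathbf R(\omega u;\mathbf P,g)=s_l(\mathbf A,g)+\int u^2(1-\omega)^2\,d\mathbf P .
$$

The extra term is of second order and does not involve $g$. Truncating $\omega$ removes any need for overlap.

**Lemma 2.** *Let $\mathbf P,\mathbf A$ have densities $p,a$, and let $\omega=\min\{a/p,2\}$, with $\omega=2$ where $p=0$. For every $l$ and every $g$ with $|g|\le M$,*

$$
|s_l(\mathbf P,g)-s_l(\mathbf A,g)|\le 29M^2H(\mathbf P,\mathbf A), \tag{3.1}
$$

$$
\|u_{l,\mathbf P}\|_{\mathbf P}^2-\mathbf R(\omega\, u_{l,\mathbf A};\mathbf P,g)\le s_l(\mathbf A,g)+12M^2H^2(\mathbf P,\mathbf A). \tag{3.2}
$$

### 3.2. Choice of Hubs

Let $H_{l,(n)}$ be the $n$-th smallest of $H_{l0},\dots,H_{lL}$. For $\nu\in\{1,2\}$, define the *radius* of site $l$ by

$$
r_l=\min_{1\le n\le m}\max\{H_{l,(n)},\,n^{-1/\nu}\}. \tag{3.3}
$$

The *greedy rule* visits the sites in increasing order of radius, breaking ties by label. It makes $l$ a hub unless an existing hub is within distance $2r_l$ of $l$.

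**Lemma 3.** *(a) The radii satisfy $0<r_l\le1$, $|r_l-r_i|\le H_{il}$, and*

$$
\#\{i:H_{il}<r_l\}\le r_l^{-\nu}\le\#\{i:H_{il}\le r_l\}.
$$

*(b) The greedy hub set $\mathcal J$ satisfies*

$$
\Phi_\nu\le \mathrm{cost}_\nu(\mathcal J)\le\frac{2^{\nu+1}}m\sum_l r_l^\nu\le 6\cdot2^{\nu+1}\,\Phi_\nu .
$$

### 3.3. Algorithm

> **Algorithm 1: Transported DRoL**
>
> **Data:** covariate distributions of all sites; target label $l$; source models $\{f^{(i)}\}_{i\neq l}$.
>
> 1. Compute the hub set $\mathcal J$ by the greedy rule with $\nu=2$.
> 2. Find a hub $j$ nearest to $l$.
> 3. Set $\Gamma_{ii'}=\mathbb E_{\mathbf P_j}[f^{(i)}(X)f^{(i')}(X)]$ for $i,i'\ne l$, and compute $q\in\arg\min_{q\in\Delta^L}q^\top\Gamma q$.
> 4. Return $F^{\rm T}_l=\min\{p_j/p_l,2\}\cdot\sum_{i\neq l}q_if^{(i)}$, where $p_j,p_l$ are densities of $\mathbf P_j,\mathbf P_l$.

Step 1 includes the target's covariate distribution but ignores which site is the target. Step 3 aggregates all $L$ sources, however far they are from the hub. If the target is itself a hub, the output is the DRoL model.

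## 4. Theoretical Justification

Our lower bounds use an overlap condition similar to Assumption 3 of [14].

**Assumption 1.** There are an atomless probability measure $\mu$ and a constant $\kappa\geq1$ such that every covariate distribution has a $\mu$-density with values in $[1/\kappa,\kappa]$.

Below, the covariate distributions are fixed, and $\sup_f$ runs over all $f^{(0)},\dots,f^{(L)}$ bounded by $M$. The constant $c_\kappa>0$ depends only on $\kappa$.

**Theorem 4.1.** *For every network (1.1),*

$$
\mathcal S(F^{\rm DRoL})\le29M^2\Phi_1 .
$$

*For every $\mathbf P_0,\dots,\mathbf P_L$ satisfying Assumption 1,*

$$
\sup_f\mathcal S^\circ(F^{\rm DRoL})\ge c_\kappa M^2\Phi_1 .
$$

In the lower bound, the target covariates steer DRoL toward sources containing a small component that only the held-out site could cancel. A component of size $r$ adds only $r^2$ to the objective $q^\top\Gamma q$, so DRoL leaves it in place. It then costs order $r$ in reward at the held-out site.

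### 4.1. Rate Improvement with Transport

**Theorem 4.2.** *For every network (1.1), Steps 2–4 of Algorithm 1, run with any hub set $\mathcal J$ that does not depend on $l$, satisfy*

$$
\mathcal S(F^{\rm T})\le\frac1m\sum_{l=0}^L\max_{g\in K}\big(V_l-\mathbf R(F_l^{\rm T};\mathbf P_l,g)\big)_+\le12M^2\,\mathrm{cost}_2(\mathcal J). \tag{4.1}
$$

*The greedy hub set has $\mathrm{cost}_2(\mathcal J)\le48\,\Phi_2$. Conversely, for every $\mathbf P_0,\dots,\mathbf P_L$ satisfying Assumption 1,*

$$
\inf_F\sup_f\mathcal S^\circ(F)\ge c_\kappa M^2\Phi_2 .
$$

Because of the maximum over $K$, the bound (4.1) also covers all the mixtures for which DRoL was designed. In the example of Proposition 2.2(b), it gives a shortfall of order at most $h^2+1/L$, whereas every weighted average loses at least $h$.

Call $\{\mathbf P_t:t\in[0,1]^k\}$, with $k\ge1$, a *$k$-parameter family* if it satisfies Assumption 1 and $H(\mathbf P_s,\mathbf P_t)\asymp\|s-t\|_2$. An example is the log-linear model $d\mathbf P_t/d\mu\propto\exp\{t^\top T(x)\}$, where $T$ is bounded and has nonsingular covariance under $\mu$.

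**Corollary 4.1.** *If all covariate distributions belong to a $k$-parameter family, then*

$$
\Phi_1\lesssim L^{-1/(k+1)},\qquad\Phi_2\lesssim L^{-2/(k+2)}.
$$

*Both orders are attained whenever the parameters of the sites are separated by a constant multiple of $L^{-1/k}$.*

To guarantee a shortfall of at most $\epsilon M^2$, DRoL therefore needs of order $\epsilon^{-(k+1)}$ sites. Transported DRoL needs of order $\epsilon^{-(k/2+1)}$, and no method needs fewer in order.

### 4.2. Independent Sites

The networks that are hardest for DRoL involve cancellations among many sites. Independent sampling disrupts these cancellations, which helps DRoL but leaves the minimax rate unchanged.

**Theorem 4.3.** *Fix a $k$-parameter family and let $L\geq 3$. Let the pairs $(\mathbf P_l,f^{(l)})$ be i.i.d. from an unknown law $\Pi$, under which $\mathbf P_l$ belongs to the family and $|f^{(l)}|\le M$. Define*

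$$
\mathcal E(F)=M^{-2}\sup_\Pi\mathbb E\big(V_0-\mathbf R_0(F_0)\big)_+,\qquad \beta=\max\{1+k/2,\;k\}.
$$

*Then, with $F^{\rm T}$ computed after random relabeling,*

$$
\inf_F\mathcal E(F)\asymp\mathcal E(F^{\rm T})\asymp L^{-2/(k+2)},\qquad
L^{-1/\beta}\lesssim\mathcal E(F^{\rm DRoL})\lesssim\Big(\frac{\log^4L}{L}\Big)^{1/\beta}.
$$

*The same holds with $V_0^\circ$ in place of $V_0$.*

Thus DRoL is optimal up to logarithms for $k\le2$, and polynomially suboptimal for every $k\ge3$.

### 4.3. Estimated Inputs

Since (4.1) holds for arbitrary bounded functions, it also applies to fitted ones. Let $\widehat{\mathbf P}_l$ be an estimate computed from the covariates at site $l$, and let $\widehat f^{(l)}$ be a fitted regression function bounded by $M$. At the target, $\widehat f^{(0)}$ is the fit that labeled data would have produced. The algorithm never uses it.

**Proposition 4.1.** *Suppose the tuples $(\mathbf P_l,f^{(l)},\widehat{\mathbf P}_l,\widehat f^{(l)})$ are exchangeable. Let $\widehat F_0$, $\widehat V_0$ and $\widehat{\mathrm{cost}}_2$ be the output, certified reward and hub cost computed from the estimates after random relabeling. Then*

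$$
\mathbb E\big(\widehat V_0-\mathbf R_0(\widehat F_0)\big)_+\le12M^2\,\mathbb E\,\widehat{\mathrm{cost}}_2+9M^2\,\mathbb E\,\mathrm{TV}(\widehat{\mathbf P}_0,\mathbf P_0)+4M\,\mathbb E\|\widehat f^{(0)}-f^{(0)}\|_{0}.
$$

The regression error here is measured under the site's own covariate distribution. We do not claim that the last two terms are optimal in the per-site sample sizes.

## Appendix A. Proofs

This appendix proves the main results, and Appendix B proves the lemmas. The lower bounds in Theorems 4.1–4.3 share the following building blocks.

**Lemma 4.** *For any finite list of distributions $\mathbf P_l$ satisfying Assumption 1, there are functions $b_l$ with $|b_l|\le\kappa$ and $\zeta_l$ with values in $\{-1,1\}$ such that the following hold for every $l$.*

*(a) In $L^2(\mathbf P_l)$, the $\zeta_i$ are orthonormal and orthogonal to every $b_j$.*

*(b) For every probability vector $\lambda$,*

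$$
c_0\sum_i\lambda_iH_{il}^2\le\Big\|\sum_i\lambda_ib_i\Big\|_l^2-\|b_l\|_l^2\le C_0\sum_i\lambda_iH_{il}^2,
$$

*where $0<c_0\le1\le C_0$ depend only on $\kappa$.*

The regression functions built from these blocks will be bounded by $\kappa+1$. Multiplying all functions by $M/(\kappa+1)$ multiplies all rewards by $M^2/(\kappa+1)^2$, and we leave this rescaling implicit.

### A.1. Proof of Theorem 4.1

**Upper bound.** Let $\mathcal J$ attain $\Phi_1$, and let $j(l)$ be a hub nearest to $l$. By (3.1),

$$
\big(V_l-\mathbf R_l(F_l^{\rm DRoL})\big)_+=s_l(\mathbf P_l,f^{(l)})_+\le\sum_{j\in\mathcal J}s_l(\mathbf P_j,f^{(l)})_++29M^2H_{l,j(l)}.
$$

Sum over $l$ and apply Lemma 1 once for each hub.

**Lower bound.** Use the radii (3.3) with $\nu=1$.

*Step 1: the network.* Let $I$ consist of the $\lfloor m/2\rfloor$ sites with the largest radii. Since $|I|\geq m/3$, Lemma 3(b) gives

$$
\sum_{l\in I}r_l\ge\frac13\sum_lr_l\ge\frac{m\Phi_1}{12}. \tag{A.1}
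$$

For $j\in I$, let $N_j=\{i\in I:H_{ij}<r_i/2\}$, which contains $j$. If $i\in N_j$, then $r_j\geq r_i-H_{ij}>r_i/2$. Hence $r_i<2r_j$ and $H_{ij}<r_j$. Lemma 3(a) gives $|N_j|\le1/r_j$, and therefore

$$
\sum_{i\in N_j}r_i\le2. \tag{A.2}
$$

For a constant $\theta\in(0,1/2]$ chosen below, define

$$
g_j=b_j+\zeta_j,\qquad \tilde g_j=b_j-\theta\sum_{i\in N_j}r_i\zeta_i\qquad(j\in I).
$$

These functions are bounded by $\kappa+1$. Assign $g_j$ to site $j$. Assign the $\tilde g_j$ to the sites outside $I$, repeating one if $m$ is odd.

*Step 2: a point of small norm.* Hold out $l\in I$. The hull $K_{-l}$ contains

$$
z=\frac1Z\Big(\tilde g_l+\theta\sum_{i\in N_l\setminus\{l\}}r_ig_i\Big),\qquad Z=1+\theta\sum_{i\in N_l\setminus\{l\}}r_i\geq 1.
$$

All $\zeta$-terms in $z$ cancel except $-\theta r_l\zeta_l/Z$. The remainder is a convex combination of the $b_i$, $i\in N_l$, with weight at most $\theta r_i$ on each $i\neq l$. Since $H_{il}<r_l$ on $N_l$, Lemma 4 and (A.2) give

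$$
\|z\|_l^2-\|b_l\|_l^2\le2C_0\theta r_l^2+\theta^2r_l^2\le3C_0\theta r_l^2 .
$$

*Step 3: the DRoL weights.* Write $F_l^{\rm DRoL}=\sum_{i\in I}(x_ig_i+y_i\tilde g_i)$ as a convex combination with $x_l=0$. Its coefficient on $\zeta_i$ is

$$
e_i=x_i-\theta r_i\sum_{j\in I:\,i\in N_j}y_j .
$$

Its norm is at most that of $z$, so Lemma 4 implies

$$
c_0\sum_{i\in I}(x_i+y_i)H_{il}^2+\sum_{i\in I}e_i^2\le3C_0\theta r_l^2. \tag{A.3}
$$

Let $B=\{j\in I:H_{jl}<r_l/2\}=\{j\in I:l\in N_j\}$. By (A.3), the total weight on indices outside $B$ is at most $12C_0\theta/c_0$.

Moreover, $|B|\le1/r_l$, and $r_i\le 3r_l/2$ for $i\in B$. The Cauchy–Schwarz inequality, (A.3) and $r_l\le1$ therefore give

$$
\sum_{i\in B}x_i\le\sum_{i\in B}\big(|e_i|+\theta r_i\big)\le\sqrt{3C_0\theta}+\tfrac32\theta .
$$

Choose $\theta$, depending only on $\kappa$, so that $12C_0\theta/c_0+\sqrt{3C_0\theta}+3\theta/2\le1/2$. Then $\sum_{j\in B}y_j\ge1/2$. Since $x_l=0$, it follows that $e_l\le-\theta r_l/2$.

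*Step 4: the reward.* By (2.1),

$$
\mathbf R_l(F_l^{\rm DRoL})=\mathbf R(F_l^{\rm DRoL};\mathbf P_l,b_l)+2e_l\le\|b_l\|_l^2-\theta r_l .
$$

Lemma 4 also gives $V_l^\circ\ge\|b_l\|_l^2$. Summing over $l\in I$ and using (A.1) yields $\mathcal S^\circ(F^{\rm DRoL})\ge\theta\Phi_1/12$. ∎

### A.2. Proof of Theorem 4.2

**Upper bound.** The map $g\mapsto s_l(\mathbf A,g)$ is affine, and it is nonpositive on $K_{-l}$ by (2.2). Thus $s_l(\mathbf A,g)\le s_l(\mathbf A,f^{(l)})_+$ for all $g\in K$. With $j(l)$ the hub used for $l$, inequality (3.2) gives

$$
\max_{g\in K}\big(V_l-\mathbf R(F_l^{\rm T};\mathbf P_l,g)\big)_+\le\sum_{j\in\mathcal J}s_l(\mathbf P_j,f^{(l)})_++12M^2H_{l,j(l)}^2 .
$$

Summing over $l$ and applying Lemma 1 proves (4.1). The claim about the greedy hub set is Lemma 3(b).

**Lower bound.** Use the radii with $\nu=2$. Let $f^{(i)}=b_i+\sigma_i\zeta_i$, where the $\sigma_i$ are independent uniform signs.

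Fix $l$. At most $r_l^{-2}$ sites satisfy $H_{il}<r_l$. Suppose a probability vector $q$ puts mass $w$ on these sites. Then Lemma 4 gives

$$
\Big\|\sum_iq_if^{(i)}\Big\|_l^2-\|b_l\|_l^2\ge c_0\sum_iq_iH_{il}^2+\sum_iq_i^2\ge c_0(1-w)r_l^2+w^2r_l^2\ge\tfrac34c_0r_l^2 .
$$

Hence, for every choice of signs,

$$
V_l^\circ\ge\|b_l\|_l^2+\tfrac34c_0r_l^2. \tag{A.4}
$$

The output $F_l$ of any method is independent of $\sigma_l$. Averaging over $\sigma_l$ alone gives

$$
\mathbb E_{\sigma_l}\mathbf R_l(F_l)=\mathbf R(F_l;\mathbf P_l,b_l)\le\|b_l\|_l^2. \tag{A.5}
$$

The average of $\mathcal S^\circ(F)$ over the signs is therefore at least $\frac{3c_0}{4m}\sum_lr_l^2$. By Lemma 3(b), this is at least $3c_0\Phi_2/32$. ∎

### A.3. Proof of Corollary 4.1

Partition $[0,1]^k$ into cubes with side of order $m^{-1/(k+\nu)}$, and choose one hub in each occupied cube. This gives $\Phi_\nu\lesssim m^{-\nu/(k+\nu)}$.

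For separated parameters, a volume comparison gives $\#\{i:H_{il}\le r\}\lesssim1+mr^k$. Lemma 3(a) then implies $1\lesssim r_l^\nu+mr_l^{k+\nu}$, so

$$
r_l\gtrsim m^{-1/(k+\nu)}\quad\text{for every }l. \tag{A.6}
$$

Lemma 3(b) completes the proof. ∎

### A.4. Proof of Theorem 4.3

**The minimax rate.** The upper bound for $F^{\rm T}$ follows from exchangeability, Theorem 4.2 and Corollary 4.1.

For the lower bound, take the random-sign network of Section A.2 on $2L$ sites, with parameters separated by order $L^{-1/k}$. Let $\Pi$ be uniform on these sites. With probability $(1-\frac1{2L})^L\ge\frac12$, the site drawn as the target is not drawn as a source. Conditionally on such draws, (A.5) applies. The bound (A.4) also applies, because the hull of the sampled functions lies in the hull of the whole network. Together with (A.6), this gives the lower bound $L^{-2/(k+2)}$ for every method, including DRoL.

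**The lower bound $L^{-1/k}$ for DRoL.** Choose $L$ members $\mathbf A_1,\dots,\mathbf A_L$ of the family whose pairwise Hellinger distances are at least $\delta\asymp L^{-1/k}$. Apply Lemma 4 to this list, and set $\epsilon=\delta\sqrt{c_0/2}$. Let $\Pi$ be uniform on the $2L$ pairs

$$
(\mathbf A_j,\;b_j+\zeta_j),\qquad(\mathbf A_j,\;b_j-\epsilon\zeta_j),\qquad j=1,\dots,L .
$$

Consider the event that, for some $j$, the target is the first pair, no source equals it, and exactly one source is the second pair. This event has probability $\frac14(1-1/L)^{L-1}\ge1/(4e)$.

On this event, the squared norm of the DRoL model is at most $\|b_j\|_{\mathbf A_j}^2+\epsilon^2$. By Lemma 4, its weight on sources with an index other than $j$ is at most $\epsilon^2/(c_0\delta^2)=1/2$. Its coefficient on $\zeta_j$ is therefore at most $-\epsilon/2$. As in Step 4 of Section A.1, its reward is at most $\|b_j\|_{\mathbf A_j}^2-\epsilon\le V_0^\circ-\epsilon$.

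**The upper bound for DRoL.** Take $M=1$. Draw $2L$ i.i.d. sites $(\mathbf P_{t_i},g_i)$, condition on them, and choose the sources as a uniformly random subset of size $L$. Let $u_t$ be the minimum-norm point of the source hull in $L^2(\mathbf P_t)$.

In the Hilbert space $\mathbb R\oplus L^2(\mu)$, define

$$
\Theta(t,u)=(\|u\|^2_{\mathbf P_t},\;u\,p_t),\qquad\Theta_t=\Theta(t,u_t),\qquad G_i=(2,-2g_i),
$$

where $p_t=d\mathbf P_t/d\mu$. Then $\|G_i\|^2\le8$. The signed shortfall at site $i$ is $v_i=\langle\Theta_{t_i},G_i\rangle$, and $v_i\le0$ for every source by (2.2).

For $|u|,|u'|\le1$, Assumption 1 gives

$$
\|\Theta(t,u)-\Theta(s,u')\|\lesssim\|t-s\|_2+\|u-u'\|_\mu .
$$

Together with (B.1) below, this shows that $t\mapsto\Theta_t$ is Lipschitz, with a constant that does not depend on the sources.

We use two approximation facts.

(i) Each $u_t$ is within $\sqrt\epsilon$, in $L^2(\mu)$, of an average of $\lceil1/\epsilon\rceil$ of the $g_i$, with repetitions allowed. To see this, sample sources according to their weights. The expected squared error is at most $\epsilon$.

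(ii) If $\|D\|\le\rho$ and $\eta>0$, there is a sum $\tilde D$ of at most $8\rho^2/\eta^2$ vectors from $\{\pm\eta G_i/8\}$ such that $\max_i|\langle D-\tilde D,G_i\rangle|\le\eta$. To see this, start from $\tilde D=0$. While some $i$ violates the bound, adding $\pm\eta G_i/8$ with the appropriate sign lowers $\|D-\tilde D\|^2$ by at least $\eta^2/8$.

Fix $\epsilon\in[1/L,1]$. Consider the dyadic partitions of $[0,1]^k$ into cubes of side $2^{-j}$, for $j_0\le j\le j_1$, where $2^{-j_0}\asymp\sqrt\epsilon$ and $2^{-j_1}\asymp\epsilon$. Choose the finest level so that replacing $t_i$ by the centre of its cube changes $v_i$ by at most $\epsilon/4$.

At the centre $c$ of each coarsest cube, approximate $u_c$ by an average $\bar u_c$ as in (i). For nested cubes with centres $c_{j_0},\dots,c_{j_1}$, write

$$
\Theta_{c_{j_1}}=\Theta(c_{j_0},\bar u_{c_{j_0}})+\big[\Theta_{c_{j_0}}-\Theta(c_{j_0},\bar u_{c_{j_0}})\big]+\sum_{j>j_0}\big[\Theta_{c_j}-\Theta_{c_{j-1}}\big].
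$$

Each bracket belongs to one cube of some level $j$ and has norm $\lesssim2^{-j}$. Replace it by its approximation from (ii), with $\eta=\epsilon/\{4(j_1-j_0+1)\}$. Taking inner products with the $G_i$ produces a vector $\tilde v\in\mathbb R^{2L}$ with $\|\tilde v-v\|_\infty\le\epsilon/2$.

This vector belongs to a finite set $\mathcal V$ that depends on the $2L$ sites but not on which of them are sources. There are $O(\log L)$ levels, so counting the choices in (i) and (ii) gives

$$
\log|\mathcal V|\lesssim\log L\Big(\frac{2^{kj_0}}{\epsilon}+\frac1{\eta^2}\sum_{j=j_0}^{j_1}2^{(k-2)j}\Big)\lesssim\epsilon^{-\beta}\log^4L .
$$

The set $\{i:\tilde v_i>\epsilon/2\}$ contains $\{i:v_i>\epsilon\}$ and contains no source. A fixed set of size $n$ avoids the sources with probability at most $2^{-n}$. By a union bound,

$$
\mathbb P\big(\#\{i:v_i>\epsilon\}\ge n\big)\le|\mathcal V|\,2^{-n},
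$$

and hence $\mathbb E\,\#\{i:v_i>\epsilon\}\le\log_2|\mathcal V|+2$.

Each of the $L$ non-source sites is distributed as a fresh target. Therefore

$$
\mathbb P\big(V_0-\mathbf R_0(F_0^{\rm DRoL})>\epsilon\big)\lesssim\frac{\epsilon^{-\beta}\log^4L}{L}.
$$

The shortfall is at most $4$, and $\beta>1$. Put $\epsilon_0=(\log^4L/L)^{1/\beta}$, which is at least $1/L$. If $\epsilon_0\ge1$, the claim is trivial. Otherwise, integrating the tail bound over $\epsilon>\epsilon_0$ shows that the expected shortfall is $O(\epsilon_0)$. ∎

### A.5. Proof of Proposition 2.2

For $q\in\mathbb R^L$ with $\bar q=\sum_{i\neq l}q_i$, let $f_q=\sum_{i\ne l}q_if^{(i)}$. Independence of the coordinates gives

$$
\|f_q\|_l^2=\alpha^2\bar q^2+\|q\|_2^2,\qquad\mathbf R_l(f_q)=2\alpha(\alpha-h)\bar q-\alpha^2\bar q^2-\|q\|_2^2 .
$$

The DRoL weights are therefore uniform, and (a) follows.

For (b), the display gives $\mathbf R_l(f_q)\le(1-h)^2$. The density of $\mathbf P_l$ with respect to the uniform distribution is $1+hx_l$. Hence the predictor $1-hx_l$ has reward exactly $1-h^2$ under $\mathbf P_l$ against every $f^{(i)}$, including $i=l$. By (2.1), $V_l^\circ\ge1-h^2$. The shortfall of $f_q$ is thus at least $2h(1-h)\ge h$.

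Finally, $H_{il}^2\le h^2/\{4(1-h)\}\le h^2/2$, so a single hub gives the stated bound on $\Phi_2$. ∎

### A.6. Proof of Proposition 4.1

Applying (4.1) and exchangeability to the estimated network gives

$$
\mathbb E\big(\widehat V_0-\mathbf R(\widehat F_0;\widehat{\mathbf P}_0,\widehat f^{(0)})\big)_+\le12M^2\,\mathbb E\,\widehat{\mathrm{cost}}_2 .
$$

Since $|\widehat F_0|\le2M$, the integrand $2\widehat f^{(0)}\widehat F_0-\widehat F_0^2$ takes values in $[-8M^2,M^2]$. Replacing $\widehat{\mathbf P}_0$ by $\mathbf P_0$ therefore changes the reward by at most $9M^2\,\mathrm{TV}(\widehat{\mathbf P}_0,\mathbf P_0)$. Replacing $\widehat f^{(0)}$ by $f^{(0)}$ then changes it by at most $4M\|\widehat f^{(0)}-f^{(0)}\|_0$. ∎

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 1

All inner products in this proof are in $L^2(\mathbf P)$. Let $v=\sum_iq_if^{(i)}$ be a minimum-norm point of $K$. Fix $l$, and write

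$$
u=u_{l,\mathbf P},\qquad g=f^{(l)},\qquad \sigma=\langle u-g,u\rangle,\qquad d=u-v,\qquad x=\|d\|.
$$

Since $s_l(\mathbf P,g)=2\sigma$ and $\sum_lq_l=1$, it suffices to show that $\sigma\le4M^2q_l$. We always have $\sigma\le2M^2$, so we may assume $\sigma>0$ and $q_l<1/2$.

By (2.2),

$$
\langle d,u\rangle=\sum_iq_i\langle u-f^{(i)},u\rangle\le q_l\sigma .
$$

The optimality of $v$ gives $\langle d,v\rangle\ge0$ and $\langle v-g,v\rangle\le0$. Since $\langle d,v\rangle=\langle d,u\rangle-x^2$, we obtain $0\le\langle d,v\rangle\le q_l\sigma-x^2$. Consequently,

$$
\sigma\le\langle u-g,u\rangle-\langle v-g,v\rangle=\langle d,u-g\rangle+\langle d,v\rangle\le2Mx-x^2+q_l\sigma .
$$

Here $x\le\sqrt{q_l\sigma}\le M$, and $2Mx-x^2$ is increasing on $[0,M]$. Thus $\sigma\le2M\sqrt{q_l\sigma}$, which is the required bound. ∎

### B.2. Proof of Lemma 2

Write $u=u_{l,\mathbf A}$, $u'=u_{l,\mathbf P}$, $d=u'-u$, $\bar p=(p+a)/2$ and $H=H(\mathbf P,\mathbf A)$.

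*Proof of (3.1).* Since $(\sqrt p+\sqrt a)^2\le4\bar p$, we have $\int(p-a)^2/\bar p\le8H^2$, and hence $\int|p-a|\le\sqrt8H$.

Adding the conditions (2.2) for $u$ and $u'$ gives $\int d\,(u'p-ua)\le0$. Also,

$$
u'p-ua=\bar p\,d+(p-a)(u+u')/2 .
$$

It follows that $\int d^2\bar p\le M\int|d|\,|p-a|$. By the Cauchy–Schwarz inequality,

$$
\Big(\int d^2\bar p\Big)^{1/2}\le\sqrt8\,MH. \tag{B.1}
$$

Let $\psi=u(u-g)$ and $\psi'=u'(u'-g)$. Then $|\psi|,|\psi'|\le2M^2$ and $|\psi'-\psi|\le3M|d|$. The same decomposition gives

$$
|s_l(\mathbf P,g)-s_l(\mathbf A,g)|=2\Big|\int(\psi'p-\psi a)\Big|\le6M\int|d|\,\bar p+4M^2\int|p-a|\le10\sqrt8\,M^2H .
$$

Finally, $10\sqrt8<29$.

*Proof of (3.2).* We have $\|u'\|_{\mathbf P}\le\|u\|_{\mathbf P}$. Direct expansion gives

$$
\|u\|_{\mathbf P}^2-\mathbf R(\omega u;\mathbf P,g)-s_l(\mathbf A,g)=\int u^2(1-\omega)^2p+2\int u(g-u)(a-\omega p).
$$

Because $a-\omega p\ge0$ and $2u(g-u)\le M^2/2$, the right side is at most

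$$
M^2\int\big\{(1-\omega)^2p+\tfrac12(a-\omega p)\big\}.
$$

Where $p>0$ and $a\le2p$, the integrand equals $(a-p)^2/p$. Elsewhere it equals $a/2$. In both cases it is at most $(1+\sqrt2)^2(\sqrt a-\sqrt p)^2$. The claim follows from $2(1+\sqrt2)^2<12$. ∎

### B.3. Proof of Lemma 3

*(a)* Positivity is clear, and taking $n=1$ in (3.3) gives $r_l\le1$. The triangle inequality gives $|H_{l,(n)}-H_{i,(n)}|\le H_{il}$, and hence $|r_l-r_i|\le H_{il}$.

If $n$ attains the minimum in (3.3), then $\#\{i:H_{il}\le r_l\}\ge n\ge r_l^{-\nu}$. If instead $n=\#\{i:H_{il}<r_l\}$, then $H_{l,(n)}<r_l$, which forces $n^{-1/\nu}\ge r_l$.

*(b)* Every site $l$ is within $2r_l$ of a greedy hub, so the distances contribute at most $2^\nu\sum_lr_l^\nu$ to $m\,\mathrm{cost}_\nu(\mathcal J)$.

Two hubs $j,j'$ are more than $2\max\{r_j,r_{j'}\}$ apart. Thus the balls $B_j=\{i:H_{ij}\le r_j\}$, $j\in\mathcal J$, are disjoint. Every $i\in B_j$ has $r_i>r_j/2$. Otherwise $i$ would be visited before $j$, leaving a hub within $2r_i+r_j\le2r_j$ of $j$, and $j$ would not become a hub. By (a), $\sum_{i\in B_j}r_i^\nu\ge2^{-\nu}$. Hence $|\mathcal J|\le2^\nu\sum_lr_l^\nu$, which proves the middle inequality.

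For the last inequality, assign each site to a nearest hub of an optimal hub set. Suppose hub $j$ serves $n\geq1$ sites, and let $D$ be the sum of $H_{lj}^\nu$ over them. At least $n/2$ of these sites have $H_{lj}^\nu\le2D/n$, so $r_j^\nu\le2(D+1)/n$. Since $r_l^\nu\le2(r_j^\nu+H_{lj}^\nu)$, the sum of $r_l^\nu$ over these sites is at most $6(D+1)$. Summing over hubs gives $\sum_lr_l^\nu\le6m\Phi_\nu$. ∎

### B.4. Proof of Lemma 4

*(b)* Let $p_l=d\mathbf P_l/d\mu$, and define

$$
\phi_l=\tfrac12\Big(\log p_l-\int\log p_l\,d\mu\Big),\qquad b_l=e^{-\phi_l}.
$$

Then $|\phi_l|\le\log\kappa$, so $|b_l|\le\kappa$. Also $p_l=\gamma_le^{2\phi_l}$ for a constant $\gamma_l\in[1/\kappa,\kappa]$.

The function $D=\phi_l-\phi_i$ is bounded by $2\log\kappa$ and has $\mu$-mean zero. Therefore

$$
\langle b_i-b_l,b_l\rangle_l=\gamma_l\int(e^D-1-D)\,d\mu\asymp\|D\|_\mu^2,\qquad
\|b_i-b_l\|_l^2=\gamma_l\int(e^D-1)^2d\mu\lesssim\|D\|_\mu^2 .
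$$

We claim that $\|D\|_\mu\asymp H_{il}$. Centering does not increase the $L^2(\mu)$ norm, so $2\|D\|_\mu\le\|\log p_l-\log p_i\|_\mu\lesssim H_{il}$. Conversely, the map $\phi\mapsto e^{2\phi}/\int e^{2\phi}d\mu$ is Lipschitz in $L^2(\mu)$ on $\{|\phi|\le\log\kappa\}$. Hence $H_{il}\lesssim\|p_l-p_i\|_\mu\lesssim\|D\|_\mu$.

Now expand

$$
\Big\|\sum_i\lambda_ib_i\Big\|_l^2-\|b_l\|_l^2=2\sum_i\lambda_i\langle b_i-b_l,b_l\rangle_l+\Big\|\sum_i\lambda_i(b_i-b_l)\Big\|_l^2 .
$$

The last term lies between $0$ and $\sum_i\lambda_i\|b_i-b_l\|_l^2$, and (b) follows.

*(a)* Lyapunov's convexity theorem [12, Theorem 5.5] states that a finite atomless $\mathbb R^n$-valued measure has convex range. Hence, for any finite list of $\mu$-integrable functions $\psi$, there is a set $E$ with $\int_E\psi\,d\mu=\frac12\int\psi\,d\mu$ for all of them. The function $\zeta=2\cdot\mathbf 1_E-1$ then satisfies $\int\zeta\psi\,d\mu=0$ for all of them.

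Construct the $\zeta_i$ in order. For $\zeta_i$, use the list consisting of all $b_jp_l$ and all $\zeta_{i'}p_l$ with $i'<i$. Since $\zeta_i^2=1$, this proves (a). ∎
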